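\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\title{Detail-Free Information Elicitation from Hybrid Crowds\\ Takes Exactly $2m$ Tasks per Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a decision maker lets each member of a crowd answer either on a slider or on a scale with $m$ levels, because experts perceive finer differences than non-experts. She knows neither who the experts are nor how likely any answer is. Can she pay the crowd so that everybody picks the right format and answers honestly? The known mechanisms for such \emph{hybrid crowds} take all signal distributions as input.

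We determine what can be done without these distributions. The answer changes abruptly at $2m$ tasks per agent. With $2m$ or more, an explicit mechanism is exactly truthful against all deviations. An expert's real-valued signals are her unique best response, and a non-expert strictly loses by posing as an expert. The few ties that remain occur in every truthful mechanism. With $2m-1$ or fewer, every truthful mechanism rewards only an expert's ranking of the tasks, and non-experts can pose as experts for free. This holds for any number of agents and any total number of tasks, even if the ground truth is observed. If two groups have continuous scales, no number of tasks suffices.
\end{abstract}

\section{Introduction}

Peer prediction pays agents for unverifiable information by comparing their reports. Most mechanisms prescribe the form of each report. \citet{han2021} observed that real crowds are \emph{hybrid}: some agents have continuous signals, others have only a few ordered categories, and the decision maker cannot tell them apart. They proposed to let each agent choose her format, so that the decision maker receives all the information and also learns who the experts are.

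Their two mechanisms leave two problems. First, the payments are computed from the prior and from the signal distribution of every group. A decision maker who does not know who the experts are will rarely know these distributions. Second, the mechanisms are not strictly truthful. A non-expert earns exactly as much by submitting the expert signal that has the same posterior as her own. \citeauthor{han2021} single out strict truthfulness as their main open question.

\begin{ex}[\bf A slider and a thumb]\label{ex:main}
A platform wants to know which of many machine-written answers are correct. A rater may give thumbs up or down, or may use a slider. Higher ratings are better news, but the platform does not know what a slider position of $0.7$ or a thumbs-up says about the probability of correctness. Raters with fine judgments should use the slider and place it honestly. The others should leave it alone.
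\end{ex}

This leads to the question of the present paper.

\begin{center}\bf Without knowing any distribution, when can we strictly elicit\\ both the signals and the expertise of a hybrid crowd?\end{center}

Two natural ideas fall short. The first is to estimate the distributions and plug them into a known mechanism. This gives only approximate truthfulness. The error matters, because the incentive to choose the right format rests on an exact tie. The second is to run a separate \emph{detail-free} mechanism, one that needs no distributions, for each format. Such mechanisms are easy to build (Appendix~\ref{app:easy}). But agents will then move to the format that pays more, and the exchange rate that would stop them depends on the unknown distributions.

\subsection{Our Contributions}

\noindent{\bf The conceptual contribution} is a way to test expertise without comparing accuracy. Over several tasks, the beliefs of a non-expert with $m$ possible signals take at most $m$ values, while an expert's beliefs are all different. Sort $2m$ tasks by belief and split them into $m$ consecutive pairs. The product of the $m$ differences within pairs is zero for every non-expert and positive for every expert, whatever the distributions are. This product can be paid in expectation, so no exchange rate is needed.

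\medskip\noindent{\bf The technical contribution} is a mechanism built on this test, together with matching impossibility results. Let $m$ be the size of the largest non-expert scale and $T$ the number of tasks per agent.
\begin{itemize}
\item For $T\ge 2m$, the \emph{Paired Interval Mechanism} is detail-free and exactly truthful. Experts have a unique best response, and non-experts strictly lose by using the experts' format (Theorem~\ref{thm:pim}). With polynomially many tasks, the experts' incentives can be made inverse polynomial in size (Theorem~\ref{thm:amp}).
\item For $T\le 2m-1$, \emph{every} detail-free truthful mechanism pays an expert only for her ranking, and lets non-experts imitate experts at no cost (Theorem~\ref{thm:lower}).
\item For every $T$, each best response in our mechanism is a best response in every detail-free truthful mechanism (Theorem~\ref{thm:variant}). So no mechanism is stricter than ours at any signal.
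\item With a second continuous scale, only rankings can be rewarded, for every $T$ (Theorem~\ref{thm:two}).
\end{itemize}
In Example~\ref{ex:main}, four tasks per rater suffice. With three, offering the thumb destroys every incentive to place the slider correctly, beyond getting the order right.

\subsection{Related Work and Discussions}

{\bf Hybrid and heterogeneous crowds.} The model, and the separation of deviations within a format from deviations across formats, are due to \citet{han2021}. Their mechanisms build on \citet{miller2005} and \citet{kong2018water}. \citet{agarwal2020} treat heterogeneous agents who share a finite signal space, and obtain approximate guarantees when distributions must be learned. \citet{kong2018expertise} elicit expertise when agents observe different levels of a hierarchy of signals.

\medskip\noindent{\bf Detail-free multi-task mechanisms.} We use two standard devices. One is to subtract a report on an unrelated task \citep{dasgupta2013,shnayder2016}. The other is to multiply terms from disjoint tasks, as in the determinant mechanism of \citet{kong2020}. For continuous signals, \citet{schoenebeck2021} give approximate guarantees, and \citet{radanovic2014} ask for additional predictions. We know of no earlier detail-free mechanism that is exactly and strictly truthful for continuous signals when agents choose their format. We allow a report to depend on all of an agent's signals. \citet{frongillo2026} calls these joint-task strategies and studies them for the determinant mechanism.

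\medskip\noindent{\bf Lower bounds.} \citet{zheng2021} give necessary conditions for multi-task elicitation. \citet{aznag2026} and \citet{kong2026} study finite-sample payments that obey the data processing inequality and vanish on independent reports. \citet{kong2026} shows that these need $2C$ tasks for two alphabets of size $C$, and that with unequal alphabets the agent with the larger one gets expected payment zero. This does not conflict with Theorem~\ref{thm:pim}, since we assume ordered signals and require an equilibrium. Our threshold is also of a different kind. It counts one agent's own tasks, it is set by the alphabet of \emph{another} group, and no amount of data from other agents lowers it. Like these works, we use that expected payments are polynomial in the distributions. We combine this with the idea behind the nonexistence of unbiased density estimators \citep{rosenblatt1956}.

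\medskip\noindent{\bf Ordinal elicitation.} \citet{chen2026} elicit rankings from heterogeneous agents by Kendall tau agreement. Our rank term is a linear version of that score. Theorems~\ref{thm:lower} and~\ref{thm:two} identify settings in which nothing finer than a ranking can be rewarded.

\section{Preliminaries}\label{sec:prelim}

Write $[k]=\{1,\dots,k\}$ and $\sgn(0)=0$. A function on $\bbR^d$ is \emph{multi-affine} if it is affine in each coordinate separately.

\begin{lemma}\label{lem:multi}
Let $\varphi$ be multi-affine. (1) Its value at the center of a box is the average of its values at the vertices. (2) If it has a local minimum, it is constant. (3) If $|\varphi|\le c$ on $[0,1]^d$, it is $2c$-Lipschitz there in the $\ell_1$ norm.
\end{lemma}
\begin{proof}
For (1), average one coordinate at a time. At a local minimum, (1) forces $\varphi$ to take the minimum value at the vertices of all small cubes centered there. It is then constant on such a cube, and hence everywhere. For (3), each partial derivative is a difference of two values of $\varphi$ on $[0,1]^d$.
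\end{proof}

For $r,q\in\bbR^T$, define the \emph{rank score} and the \emph{rank loss}
\[
K(r;q)=\sum_{t<u}\sgn(r_t-r_u)(q_t-q_u),\qquad \Delta(r;q)=\sum_{t<u}|q_t-q_u|-K(r;q).
\]
A pair that $r$ ties adds $|q_t-q_u|$ to $\Delta$. A pair that $r$ orders opposite to $q$ adds $2|q_t-q_u|$. Other pairs add nothing. We say that $q$ is \emph{sorted like} $r$ if $r_t<r_u$ implies $q_t\le q_u$.

\begin{lemma}\label{lem:sort}
Let $r$ have distinct entries, and let $q'$ be the rearrangement of $q$ that is sorted like $r$. Then $\|q-q'\|_1\le\Delta(r;q)$.
\end{lemma}
\begin{proof}
List the entries of $q$ in the order of $r$ and run bubble sort. Each inverted pair of entries $q_t,q_u$ is swapped exactly once, and that swap moves the vector by $2|q_t-q_u|$.
\end{proof}

\section{Our Model}\label{sec:model}

We take independent copies of the task of \citet{han2021} and withhold the distributions from the mechanism.

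\medskip\noindent{\bf Tasks and Groups.} There are finitely many tasks and agents. Task $t$ has ground truth $Y_t\in\{0,1\}$, drawn independently with $\Pr[Y_t=1]=P\in(0,1)$. Each agent is assigned a fixed set of tasks. When we discuss one agent, we number her tasks $1,\dots,T$. Each agent privately belongs to one of the groups $0,1,\dots,n$, where $n\ge1$.

\medskip\noindent{\bf Private Signals.} An agent receives one signal for each of her tasks.
\begin{itemize}
\item {\bf Experts} (group $0$) have signals in $\Theta^0=(0,1)$, with density $f^0_y$ when $Y_t=y$. Any other open interval can be mapped increasingly onto $(0,1)$.
\item {\bf Group $l$ non-experts} have signals in $\Theta^l=[m_l]$, with mass function $f^l_y$. Here $m_l\ge2$, and we put $m=\max_l m_l$.
\end{itemize}
Let $f^l=(1-P)f^l_0+Pf^l_1$, and let $p^l=Pf^l_1/f^l$ be the posterior probability that $Y_t=1$.

\begin{asm}\label{asm:ci}
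Given the ground truths, all signals are independent.
\end{asm}
\begin{asm}\label{asm:mono}
Each $f^l_y$ is positive, $f^0_0$ and $f^0_1$ are continuous, and each $p^l$ is strictly increasing.
\end{asm}
An \emph{environment} $e=(P,(f^l_y))$ is any choice satisfying these assumptions. The agents know $e$. The mechanism knows only the ordered signal spaces.

\medskip\noindent{\bf Reports.} After seeing all her signals, an agent chooses a format $l$ and a vector $r\in(\Theta^l)^T$. Signal vectors and reports carry their format, so we write $p(r_t)$ for $p^l(r_t)$ and $p(r)$ for the vector of these values. An expert's signals are distinct with probability one. We therefore require reports in format $0$ to have distinct entries, and we ignore the null event that an expert sees a tie. We call these \emph{expert reports}, whoever submits them, and call the others \emph{non-expert reports}.

\medskip\noindent{\bf Composition.} The mechanism does not know the group sizes. To ensure that peers exist, it may specify for each agent a nonempty set of \emph{admissible} profiles of the other agents' groups. Her incentives must be correct for every admissible profile and for every group that she may belong to. Our lower bounds use only one such profile.

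\medskip\noindent{\bf Expected Payments.} A mechanism maps reports to possibly random payments. Fix an agent and an admissible profile, and let the others be truthful. We assume that her payment $R$ is integrable for each of her reports in each environment. If her posteriors are $p\in[0,1]^T$, then the report $r$ earns
\begin{equation}\label{eq:W}
W(r;p;e)=\sum_{y\in\{0,1\}^T}\ \prod_{t=1}^T p_t^{y_t}(1-p_t)^{1-y_t}\ \E_e\big[R\text{ when she reports }r\mid Y_1=y_1,\dots,Y_T=y_T\big].
\end{equation}
This is multi-affine in $p$, and it depends on her group only through $p$.

\medskip\noindent{\bf Truthfulness.} A \emph{best response} to the signal vector $s$ is a report that maximizes $W(\,\cdot\,;p(s);e)$.

\begin{dfn}[\bf Detail-free truthfulness]
A mechanism is \emph{detail-free truthful} if $s$ is a best response to $s$ for every environment, agent, admissible profile and signal vector $s$ of any group.
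\end{dfn}

The next definition describes the ties that will turn out to be unavoidable.

\begin{dfn}[\bf Variant]\label{dfn:variant}
A non-expert report $r$ is a \emph{variant} of a non-expert signal vector $s$ if (i) $s_t<s_u$ implies $r_t<r_u$, and (ii) $p(r_t)=p(s_t)$ whenever the value $r_t$ occurs more than once in $r$.
\end{dfn}
Thus $s$ is a variant of itself. If $s=(1,1,2,2,3)$ on a four-level scale, then $(1,1,2,2,4)$ is another variant.

\section{Paired Interval Mechanism (PIM)}\label{sec:pim}

Split the agents into two panels. Each panel receives its own $T\ge2m$ tasks, numbered $1,\dots,T$. To pay an agent who reports $r$ in format $l$, choose three other agents uniformly at random, by their declared formats:
\begin{itemize}
\item an expert in her own panel, with report $X$;
\item an agent of format $l$ in the other panel, with report $U$;
\item a further expert in the other panel, with report $Z$.
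\end{itemize}
If this is impossible, pay zero. A profile is admissible if the choice is possible for every $l$. For instance, it suffices that each panel has two members of each group. Put $D_t=X_t-Z_t$. For an expert report and two tasks with $r_t<r_u$, define the \emph{pair loss}
\begin{equation}\label{eq:ell}
\ell_{tu}=\frac12\Big(X_u-X_t+\frac{1+U_tU_u}{2}\,D_tD_u\,\one[r_t<U_t<U_u<r_u]\Big).
\end{equation}

\begin{dfn}[\bf PIM]
The \emph{Paired Interval Mechanism} pays as follows.

\noindent{\bf An expert report.} Draw $2m$ of the $T$ tasks uniformly, and name them so that $r_{t_1}<\dots<r_{t_{2m}}$. Pay
\[2K(r;X)-\prod_{j=1}^m \ell_{t_{2j-1}t_{2j}}.\]

\noindent{\bf A non-expert report.} Draw two distinct tasks $t,u$ uniformly. Pay
\[2K(r;X)-D_tD_u\,\one[r_t=r_u=U_t=U_u].\]
\end{dfn}

Payments lie in $[-T^2,T^2]$, and adding a constant makes them nonnegative.

\begin{thm}[\bf Strict truthfulness of PIM]\label{thm:pim}
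For $T\ge2m$, PIM is detail-free truthful. In every environment:
\begin{enumerate}
\item an expert's only best response is her true signal vector;
\item a non-expert's best responses are exactly the variants of her signal vector. In particular, every expert report is strictly worse than the truth.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:generic}
Suppose no two non-expert groups have a posterior value in common. Then every best response in PIM reveals the agent's group. A non-expert's best response is unique whenever all $m_l$ levels occur among her signals. This fails with probability at most $m(1-\min_kf^l(k))^T$.
\end{cor}
\begin{proof}
A variant repeats some value because $T>m$. By (ii), it is then in the agent's own format. If all levels occur in $s$, then (i) forces $r=s$. The last claim is a union bound.
\end{proof}

\noindent{\bf Beyond binary ground truth.} Let $g^l(v)$ be the expected signal of an expert on a task on which another agent, of group $l$, has signal $v$. In our model, $g^l$ is an increasing affine function of $p^l$, and this function is the same for all $l$. The proof of Theorem~\ref{thm:pim} uses only three facts. Tasks are i.i.d., each $f^l$ is positive, and each $g^l$ is strictly increasing, with $f^l$ and $g^l$ independent of the agents' identities. So the theorem also holds for real-valued or otherwise arbitrary ground truth, and without Assumption~\ref{asm:ci}, if $g$ replaces $p$ in Definition~\ref{dfn:variant}.

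\medskip\noindent{\bf Proof Sketch.} Let $q_t=g^l(s_t)$. The rank term is weighted heavily enough that an agent gains nothing by misordering tasks. Given the right order, the expected pair loss is positive. For an expert it is uniquely minimized when $(r_t,r_u)=(s_t,s_u)$, and its minimum is below $(q_u-q_t)/2$. The pairs use disjoint tasks, so expectations multiply, and the product is also uniquely minimized at the truth.

It remains to compare formats. A truthful non-expert loses no rank score and pays no expected penalty. If she poses as an expert, she pays a positive product of pair losses. A truthful expert pays such a product too, but it is smaller than each of her $m$ differences. To avoid it she must fit $2m$ tasks into $m$ levels, which costs at least one of those differences in rank score. The full proof is in Appendix~\ref{app:pim}.

\medskip\noindent{\bf Size of the incentives.} A product of $m$ differences is exponentially small in $m$. More tasks remove this defect. Let $T=2mk+1$. The \emph{amplified} PIM replaces $2K$ by $6K$ and adds a bonus to expert reports. Draw a task $\tau$ uniformly. Cut the other tasks, in reported order, into consecutive blocks $I_1,\dots,I_{2m}$ of size $k$. Draw independent bits $B_t$ with means $X_t$. The bonus is
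\begin{equation}\label{eq:bonus}
\big(1+D_\tau\one[U_\tau<r_\tau]\big)\prod_{j=1}^m\sgn\Big(\sum_{t\in I_{2j}}B_t-\sum_{t\in I_{2j-1}}B_t\Big).
\end{equation}
We measure the error of reporting $x$ for the signal $s$ by
\[d(s,x)=\int_s^x\big(g^0(v)-g^0(s)\big)f^0(v)\dd v\ \ge0.\]

\begin{thm}[\bf Amplification]\label{thm:amp}
The amplified PIM has the same best responses as PIM, and its payments lie in $[-3T^2,3T^2]$. Suppose that $g^0$ of an expert's signal has density at most $\Lambda$, and that $k\ge(12m\Lambda)^2\ln(4m)$. Then the following holds with probability at least $1-13m\Lambda e^{-k/6}$ over an expert's signal vector $s$. She loses at least $\frac12$ by any non-expert report, and at least $\frac1{2T}\sum_td(s_t,r_t)$ by any expert report $r$.
\end{thm}
The proof is in Appendix~\ref{app:amp}.

\section{Limits of Detail-Free Mechanisms}\label{sec:lower}

We now allow any assignment of tasks to agents and any payment rule. The results of this section hold even if payments may depend on the ground truth of all tasks, on $P$, and on the distributions of all other groups. Only the experts' densities need to be unknown.

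\begin{thm}[\bf Fewer than $2m$ tasks]\label{thm:lower}
Consider a detail-free truthful mechanism and an agent with $T\le2m-1$ tasks. In every environment:
\begin{enumerate}
\item any two expert reports with the same ranking give her the same expected payment, whatever her signals are;
\item if she is a non-expert with signals $s$, then every expert report $r$ such that $s_t<s_u$ implies $r_t<r_u$ is a best response.
\end{enumerate}
\end{thm}

\begin{thm}[\bf Variants are unavoidable]\label{thm:variant}
For every $T$, in every detail-free truthful mechanism and every environment, each variant of a non-expert's signal vector is a best response to it.
\end{thm}

By Theorems~\ref{thm:pim} and~\ref{thm:variant}, the best-response sets of PIM are the smallest possible. At the other extreme, let $T=1$, as in \citet{han2021}. Theorems~\ref{thm:lower} and~\ref{thm:variant} then show that all reports earn the same at each non-expert posterior. There are at least two such posteriors and \eqref{eq:W} is affine, so all reports earn the same at every belief. With one task per agent, a detail-free truthful mechanism provides no incentive at all.

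\begin{thm}[\bf Two continuous scales]\label{thm:two}
Suppose the crowd has a second group with continuous signals, with its own format and densities satisfying Assumption~\ref{asm:mono}. Then part 1 of Theorem~\ref{thm:lower} holds for every $T$, with or without non-experts.
\end{thm}

\noindent{\bf Proof Sketch.} Let the experts' posterior rise steeply across a few intervals of vanishing probability. The reports of other agents cannot locate the rise within such an interval. In the limit, a single report in these intervals must be optimal for a whole open set of beliefs. In particular, a report $\rho$ with all entries in one interval can be made optimal for all increasing beliefs in a wide range. It then earns exactly what a truthful non-expert earns. This equality is polynomial in the distribution of the experts' signals, so it persists when we move the posteriors elsewhere.

Now let $a_1<\dots<a_m$ be the posteriors of the largest non-expert scale, and consider the box
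\[\{a_1\}\times[a_1,a_2]\times\{a_2\}\times[a_2,a_3]\times\dots\times\{a_m\}.\]
It has $2m-1$ coordinates. Its vertices are beliefs of non-experts, so $\rho$ is optimal at the vertices and therefore at the center. But the center has distinct coordinates. We can arrange for any given increasing expert report $r$ to be optimal in a neighborhood of it. The advantage of $r$ over $\rho$ is then a multi-affine function with a local minimum of value zero, so it vanishes identically. The full proofs are in Appendix~\ref{app:lower}.

\section{Conclusions and Future Work}

Without knowledge of the distributions, experts' signals and expertise can be strictly elicited if and only if each agent answers at least twice as many tasks as the largest non-expert scale has levels. Above this threshold, one mechanism is as strict as any mechanism can be.

Our guarantees concern the truthful equilibrium, and we do not show that it is the best-paid one. Also, a non-expert's loss from posing as an expert is positive but not bounded away from zero, since she can report nearly equal values. It would be interesting to know whether the threshold changes when agents must commit to a format before seeing their signals, and how many tasks are needed for approximate truthfulness.

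\appendix

\section{Proof of the Main Theorem of the Paired Interval Mechanism}\label{app:pim}

\subsection{Agent's Expected Payment}

Let $\mu_y$ be the mean of $f^0_y$. Then $g^l=\mu_0+(\mu_1-\mu_0)p^l$. For an expert's signal $S$ we have $P(1-P)(\mu_1-\mu_0)=\mathrm{Cov}(S,p^0(S))>0$. So each $g^l$ is strictly increasing with values in $(0,1)$, and two signals have the same $g$ exactly when they have the same $p$. In Appendices~\ref{app:pim} and~\ref{app:amp} we abbreviate $g=g^0$ and $f=f^0$.

Fix an agent of group $l$ with signals $s$, and put $q_t=g^l(s_t)$. Condition on $s$ and on the choice of peers. The triples $(X_t,U_t,Z_t)$ are independent across $t$. Moreover, $X_t$ has mean $q_t$ and is independent of $(U_t,Z_t)$. If she reports in format $h$, then $U_t$ has law $f^h$ and
\[\E[D_t\mid U_t=v]=q_t-g^h(v).\]
Hence $\E K(r;X)=K(r;q)$. For an expert report, $\E\ell_{tu}=L(r_t,r_u;q_t,q_u)$, where
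\begin{align*}
L(x,y;a,b)&=\tfrac12\big(b-a-\Gamma(x,y;a,b)\big),\\
\Gamma(x,y;a,b)&=\iint_{x<v<w<y}\frac{1+vw}{2}\,\big(g(v)-a\big)\big(b-g(w)\big)f(v)f(w)\dd v\dd w.
\end{align*}
Her expected payment is therefore $2\sum_{t<u}|q_t-q_u|-C(r;q)$, with the following \emph{cost} $C$. For an expert report,
\[
C(r;q)=2\Delta(r;q)+H(r;q),\qquad H(r;q)=\E\prod_{j=1}^mL\big(r_{t_{2j-1}},r_{t_{2j}};q_{t_{2j-1}},q_{t_{2j}}\big),
\]
where the expectation is over the $2m$ drawn tasks. For a report in a non-expert format $h$,
\[
C(r;q)=2\Delta(r;q)+M(r;q),\qquad M(r;q)=\binom T2^{-1}\sum_{t<u:\ r_t=r_u}f^h(r_t)^2\big(q_t-g^h(r_t)\big)\big(q_u-g^h(r_t)\big).
\]
Best responses are the minimizers of $C(\,\cdot\,;q)$.

\subsection{Helping Lemmas}

\begin{lemma}[Pair loss]\label{lem:pair}
Let $0<x<y<1$ and $a,b\in[0,1]$.
\begin{enumerate}
\item $|L|$, $|\partial_aL|$ and $|\partial_bL|$ are at most $1$.
\item If $a\le b$, then $L(x,y;a,b)>0$.
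\item If $a=g(s)$ and $b=g(s')$ with $s<s'$, then $(s,s')$ is the unique minimizer of $L(\cdot,\cdot\,;a,b)$, and $L(s,s';a,b)<(b-a)/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each of $|\Gamma|$, $|\partial_a\Gamma|$ and $|\partial_b\Gamma|$ is at most $\iint_{v<w}f(v)f(w)=\frac12$. This gives part 1.

Put $\alpha=g-a$ and $\beta=b-g$. For a measure $\nu$, let
\[
\Gamma_\nu(x,y)=\iint_{x<v<w<y}\alpha(v)\beta(w)\dd\nu(v)\dd\nu(w),\qquad A_\nu=\int_x^y\alpha\dd\nu,\qquad B_\nu=\int_x^y\beta\dd\nu.
\]
Then $\Gamma=\frac12(\Gamma_{\nu_1}+\Gamma_{\nu_2})$, where $\nu_1$ has density $f(v)$ and $\nu_2$ has density $vf(v)$. Both measures have positive density and mass at most $1$. Let $\nu$ be either of them. Since $\alpha(w)\beta(v)-\alpha(v)\beta(w)=(b-a)(g(w)-g(v))$, we have
\begin{equation}\label{eq:AB}
\begin{gathered}
A_\nu B_\nu=2\Gamma_\nu(x,y)+(b-a)\iint_{x<v<w<y}\big(g(w)-g(v)\big)\dd\nu(v)\dd\nu(w),\\
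A_\nu+B_\nu=(b-a)\,\nu\big((x,y)\big).
\end{gathered}
\end{equation}

\emph{Part 2.} If $a<b$, then \eqref{eq:AB} gives $\Gamma_\nu\le A_\nu B_\nu/2\le(b-a)^2/8<b-a$, so $L>0$. If $a=b$, it gives $\Gamma_\nu=-A_\nu^2/2$. Choose $z\in[0,1]$ such that $(v-z)\alpha(v)>0$ for all $v\ne z$. Then
\[A_{\nu_2}-zA_{\nu_1}=\int_x^y(v-z)\alpha(v)f(v)\dd v>0.\]
So $A_{\nu_1}$ and $A_{\nu_2}$ are not both zero. Thus $\Gamma<0$ and $L>0$.

\emph{Part 3.} We have $\Gamma_\nu(s,s')>0$, because its integrand is positive. This gives the stated bound. It remains to show that $(s,s')$ uniquely maximizes each $\Gamma_\nu$.

The continuous function $\Gamma_\nu$ has a maximizer $(x,y)$ on the triangle $0\le x\le y\le1$. The maximum is positive, so $x<y$. By \eqref{eq:AB}, $A_\nu B_\nu>0$ and $A_\nu+B_\nu>0$ at this point, so $A_\nu>0$ and $B_\nu>0$. For $x'$ near $x$,
\[
\Gamma_\nu(x',y)-\Gamma_\nu(x,y)=-\int_x^{x'}\alpha(v)\Big(\int_v^y\beta\dd\nu\Big)\dd\nu(v),
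\]
and the inner integral is positive because it is close to $B_\nu$. The function $\alpha$ is negative below $s$ and positive above $s$. So if $x\ne s$, a small move of $x$ toward $s$ strictly increases $\Gamma_\nu$. Hence $x=s$. Likewise,
\[
\Gamma_\nu(x,y')-\Gamma_\nu(x,y)=\int_y^{y'}\beta(w)\Big(\int_x^w\alpha\dd\nu\Big)\dd\nu(w)
\]
and $A_\nu>0$ force $y=s'$.
\end{proof}

\begin{lemma}[Cost bounds]\label{lem:cost}
Let $q\in[0,1]^T$.
\begin{enumerate}
\item For a non-expert report $r$, we have $C(r;q)\ge\Delta(r;q)$.
\item For an expert report $r$, let $q'$ be the rearrangement of $q$ sorted like $r$. Then $C(r;q)\ge\Delta(r;q)+H(r;q')$ and $H(r;q')>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For any real $c$, we have $(q_t-c)(q_u-c)\ge-(q_t-q_u)^2/4\ge-|q_t-q_u|$. Each pair tied by $r$ adds $|q_t-q_u|$ to $\Delta$. Hence $M\ge-\Delta$, which gives part 1.

For part 2, the pairing of tasks depends only on $r$ and the random draw, and each coordinate of $q$ occurs in at most one factor. By Lemma~\ref{lem:pair}(1), $H(r;\cdot)$ is $1$-Lipschitz in $\ell_1$. Lemma~\ref{lem:sort} now gives $H(r;q)\ge H(r;q')-\Delta(r;q)$. Every factor in $H(r;q')$ is positive by Lemma~\ref{lem:pair}(2).
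\end{proof}

\subsection{Expert Part}

Here $q=g(s)$ has distinct entries, and the truthful cost is $H(s;q)$.

\medskip\noindent{\bf Expert reports.} Let $r\ne s$ be an expert report. Let $s'$ be the rearrangement of $s$ with the same ranking as $r$, so that $q'=g(s')$. The reports $r$ and $s'$ induce the same pairings. By Lemma~\ref{lem:pair}(2) and (3), each factor of $H(r;q')$ is at least the corresponding factor of $H(s';q')$, which is positive. Each task is drawn with positive probability, so
\begin{equation}\label{eq:H}
H(r;q')\ge H(s';q')=H(s;q),\quad\text{with equality only if }r=s'.
\end{equation}
The identity $H(s';q')=H(s;q)$ holds because the draw is symmetric in the tasks. If $s'=s$, then \eqref{eq:H} is strict. If $s'\ne s$, then $\Delta(r;q)>0$. In both cases Lemma~\ref{lem:cost}(2) gives $C(r;q)>H(s;q)$.

\medskip\noindent{\bf Non-expert reports.} Let $r$ be a non-expert report. Fix any $2m$ tasks, named so that $s_{t_1}<\dots<s_{t_{2m}}$, and put $\delta_j=q_{t_{2j}}-q_{t_{2j-1}}\in(0,1)$. The report $r$ takes at most $m$ values, so it ties two of the $m+1$ tasks
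\[t_1,\ t_3,\ \dots,\ t_{2m-1},\ t_{2m}.\]
If $t_{2j-1}$ is the lower of these two, their entries of $q$ differ by at least $\delta_j$. Hence $\Delta(r;q)\ge\min_j\delta_j$. By Lemma~\ref{lem:pair}(3), the truthful product for this draw is less than $\prod_j(\delta_j/2)<\min_j\delta_j$. Averaging over draws and using Lemma~\ref{lem:cost}(1),
\begin{equation}\label{eq:ext}
H(s;q)<\Delta(r;q)\le C(r;q).
\end{equation}
This proves part 1 of Theorem~\ref{thm:pim}.

\subsection{Non-expert Part}

Here $q=g^l(s)$. The truthful report has $\Delta=M=0$, so its cost is zero. Every expert report has positive cost by Lemma~\ref{lem:cost}(2).

Let $r$ be a report in a non-expert format $h$. If condition (i) of Definition~\ref{dfn:variant} fails, then $C(r;q)\ge\Delta(r;q)>0$. If (i) holds, then $\Delta(r;q)=0$, and $r_t=r_u$ implies $q_t=q_u$. So
\[
C(r;q)=\binom T2^{-1}\sum_{t<u:\ r_t=r_u}f^h(r_t)^2\big(g^l(s_t)-g^h(r_t)\big)^2\ge0,
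\]
with equality exactly when (ii) holds. This proves part 2 of Theorem~\ref{thm:pim}. \qed

\section{Proof of the Amplification Theorem}\label{app:amp}

The payment is at most $3T(T-1)+1+2\le3T^2$ in absolute value. The two factors of \eqref{eq:bonus} involve disjoint tasks, so the expected bonus is
\[
V(r;q)=\frac1T\sum_\tau\gamma_\tau(r;q)\,\sigma(r_\tau;q_\tau),\qquad\sigma(x;a)=1+\int_0^x\big(a-g(v)\big)f(v)\dd v\in[0,2].
\]
Here $\gamma_\tau$ is the expected product of signs. Given the agent's signals, the $B_t$ are independent bits with means $q_t$. So $V(r;\cdot)$ is multi-affine and bounded by $2$, and it is $4$-Lipschitz by Lemma~\ref{lem:multi}(3). Note also that $\gamma_\tau$ depends on $r$ only through its ranking.

The cost of an expert report is now $C=6\Delta+H-V$. As in Lemma~\ref{lem:cost},
\begin{equation}\label{eq:ampcost}
C(r;q)\ge\Delta(r;q)+H(r;q')-V(r;q').
\end{equation}
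The cost of a non-expert report is $6\Delta+M\ge\Delta$.

\medskip\noindent{\bf Best responses.} Under the sorted vector $q'$, the sum over $I_{2j}$ stochastically dominates the independent sum over $I_{2j-1}$. So each sign has nonnegative mean, and $\gamma_\tau(r;q')\ge0$. The mean is zero if $q'$ is constant on $I_{2j-1}\cup I_{2j}$. A non-expert's sorted vector has at most $m-1$ jumps, so it is constant on one of these $m$ sets. Thus $V(r;q')=0$ for her, and the non-expert part of Appendix~\ref{app:pim} applies unchanged.

For an expert, we have $\sigma(s_\tau;g(s_\tau))-\sigma(x;g(s_\tau))=d(s_\tau,x)$. With $s'$ as before, \eqref{eq:ampcost} and symmetry give
\begin{equation}\label{eq:amploss}
C(r;q)-C(s;q)\ge\Delta(r;q)+\big[H(r;q')-H(s;q)\big]+\frac1T\sum_\tau\gamma_\tau(s';q')\,d(s'_\tau,r_\tau)
\end{equation}
for every expert report $r$. By \eqref{eq:H}, this is positive for $r\ne s$. By \eqref{eq:ext}, a non-expert report loses more than $V(s;q)$. Since $\sigma(s_\tau;q_\tau)\ge1$, we have $V(s;q)\ge\min_\tau\gamma_\tau(s;q)\ge0$. So the best responses are unchanged.

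\medskip\noindent{\bf Size of the losses.} Put $\eta=1/(12m\Lambda)$, and note that $\Lambda\ge1$. Every subinterval of $[0,1]$ of length $\eta$ lies in one of the intervals $[j\eta,(j+2)\eta]$ with $0\le j\le1/\eta$. There are at most $13m\Lambda$ of these. Each contains in expectation at most $2\eta\Lambda T\le k/2$ entries of $q$. By the Chernoff bound, with probability at least $1-13m\Lambda e^{-k/6}$, none contains $k$ entries.

On this event, two entries of $q$ whose ranks differ by at least $k$ differ by more than $\eta$. So under the correct ranking, each difference of block sums in \eqref{eq:bonus} has mean at least $k\eta$. By Hoeffding's inequality, it is nonpositive with probability at most $e^{-k\eta^2}\le1/(4m)$. Hence every $\gamma_\tau(s;q)$ and $\gamma_\tau(s';q')$ is at least $(1-\frac1{2m})^m\ge\frac12$. This proves the claim for non-expert reports.

Finally, $d(s_\tau,x)=\sup_{x'}\sigma(x';q_\tau)-\sigma(x;q_\tau)$. Both terms are nondecreasing and $1$-Lipschitz in $q_\tau$, so their difference is $1$-Lipschitz. Therefore
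\[\sum_\tau d(s'_\tau,r_\tau)\ge\sum_\tau d(s_\tau,r_\tau)-\|q-q'\|_1\ge\sum_\tau d(s_\tau,r_\tau)-\Delta(r;q).\]
Substituting into \eqref{eq:amploss} gives a loss of at least $\frac1{2T}\sum_\tau d(s_\tau,r_\tau)$. \qed

\section{Proofs of the Impossibility Theorems}\label{app:lower}

Fix a detail-free truthful mechanism, an agent, an admissible profile and an environment $e$. We will vary only the experts' densities. Let $f=f^0$ be their marginal density in $e$. Let $a_-$ and $a_+$ be the smallest and largest of $P$ and all non-expert posteriors, so that $0<a_-\le P\le a_+<1$.

\subsection{Step Models}

Let $h=(h_0,h_1)$ be any pair of densities with $h_y/f$ bounded. Define $W(r;p;h)$ by \eqref{eq:W}, with the other experts' signals drawn from $h$. We do not require $h$ to satisfy Assumption~\ref{asm:mono}.

The particular pair $h_y=(f+f^0_y)/2$ does satisfy it, since its posterior is $(P+p^0)/2$. Both of its densities are at least $f/2$. So the payment is integrable when the other experts' signals are drawn from $f$. It follows that $W(r;p;h)$ is well defined, and dominated convergence gives
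\begin{equation}\label{eq:cont}
W(r;p^{N};h^{N})\to W(r;p;h)\quad\text{if }p^{N}\to p,\ \ h^{N}\to h\text{ a.e., and }h^{N}_y/f\text{ is uniformly bounded.}
\end{equation}

A \emph{grid} is a sequence $J_0<J_1<\dots<J_k$ of disjoint closed intervals of positive length in $(0,1)$, with $k\ge1$. The \emph{gap} $G_j$ is the open interval between $J_{j-1}$ and $J_j$. A grid \emph{separates} a finite set if the points of the set lie in different gaps.

A \emph{step model} on the grid is a pair $\theta=(\theta_0,\theta_1)$ of positive probability vectors on $\{0,\dots,k\}$. Its densities, and its posterior on $J_j$, are
\[
h^\theta_y=\sum_{j=0}^k\theta_{yj}\,\frac{f\,\one_{J_j}}{\int_{J_j}f},\qquad c_j(\theta)=\frac{P\theta_{1j}}{P\theta_{1j}+(1-P)\theta_{0j}}.
\]
Write $W(r;p;\theta)=W(r;p;h^\theta)$. Conditioning on the interval that contains each expert signal shows that this is a polynomial in $\theta$. We use the following consequence repeatedly.

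\begin{quote}
($*$) For fixed $r,r',p$, if $W(r;p;\theta)=W(r';p;\theta)$ on a nonempty open set of step models, then this holds for all step models on the grid.
\end{quote}

Call $\theta$ \emph{regular} if $c_0<\dots<c_k$, $c_0<a_-$ and $c_k>a_+$. Every sequence in $(0,1)$ with these properties comes from a step model. Indeed, choose a positive probability vector $w$ with $\sum_jw_jc_j=P$, and set $\theta_{1j}=w_jc_j/P$ and $\theta_{0j}=w_j(1-c_j)/(1-P)$. So any further strict inequalities on the $c_j$ that are consistent with regularity define a nonempty open set of step models.

We say that $r$ is \emph{optimal at $p$} in $\theta$ if $W(r;p;\theta)\ge W(r';p;\theta)$ for all reports $r'$.

\subsection{Helping Lemmas}

\begin{lemma}[Gaps]\label{lem:gap}
Let $\theta$ be regular.
\begin{enumerate}
\item Let $r$ be an expert report with $r_t\in G_{j_t}$ for all $t$. Then $r$ is optimal at every $p$ that is sorted like $r$ and satisfies $c_{j_t-1}<p_t<c_{j_t}$ for all $t$.
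\item Every signal vector $s$ of a group other than the experts is optimal at $p(s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By continuity in $p$, we may assume in part 1 that $p$ has distinct entries. For large $N$, there is a continuous, strictly increasing function $\pi_N:(0,1)\to(0,1)$ that satisfies $\pi_N(r_t)=p_t$ for all $t$ and $|\pi_N-c_j|\le1/N$ on each $J_j$. A piecewise linear function will do.

Let $w=(1-P)h_0^\theta+Ph_1^\theta$. Since $w/f$ is a bounded step function, there are positive continuous densities $w_N\to w$ a.e.\ with $w_N/f$ uniformly bounded. Then $P_N=\int\pi_Nw_N\to P$. Set
\[h_1^N=\frac{\pi_Nw_N}{P_N},\qquad h_0^N=\frac{(1-\pi_N)w_N}{1-P_N}.\]
These densities are positive and continuous. With the prior $P$, their posterior odds are
\[\frac{P(1-P_N)}{(1-P)P_N}\cdot\frac{\pi_N}{1-\pi_N}.\]
The odds are strictly increasing, so $h^N$ and the unchanged parts of $e$ form an environment. In it, the posterior vector $p^N$ of $r$ tends to $p$. Also $h^N\to h^\theta$ in the sense of \eqref{eq:cont}. Truthfulness gives $W(r;p^N;h^N)\ge W(r';p^N;h^N)$ for every $r'$, and we pass to the limit.

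For part 2, use any such sequence of environments. The vector $p(s)$ does not depend on $N$.
\end{proof}

\begin{lemma}[Transfer]\label{lem:transfer}
Let $\mathcal Z\subset(0,1)$ be finite. If $W(r;p;\theta)=W(r';p;\theta)$ for all step models on all grids that separate $\mathcal Z$, then $W(r;p;e)=W(r';p;e)$.
\end{lemma}
\begin{proof}
For each $N$, choose a grid separating $\mathcal Z$ whose intervals have length at most $1/N$ and cover all of $(0,1)$ except for Lebesgue measure $2^{-N}$. Let $\theta_{yj}$ be proportional to $\int_{J_j}f^0_y$. By the Borel--Cantelli lemma, almost every point is covered for all large $N$. Since $f^0_y/f$ is continuous and bounded, $h^\theta\to(f^0_0,f^0_1)$ in the sense of \eqref{eq:cont}.
\end{proof}

In each proof below we first renumber the agent's tasks so that the reports in question are nondecreasing. Then, for each grid, we fix an increasing expert report $\rho$ with all entries in $G_1$. Let $\mathcal O$ be the nonempty open set of regular step models with $c_1>a_+$. By Lemma~\ref{lem:gap}(1),
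\begin{equation}\label{eq:rho}
\text{in every }\theta\in\mathcal O,\ \rho\text{ is optimal at every nondecreasing }p\in(c_0,c_1)^T.
\end{equation}

\begin{lemma}[Pooling]\label{lem:pool}
For every nondecreasing non-expert signal vector $s$ and every step model $\theta$,
\[W(\rho;p(s);\theta)=W(s;p(s);\theta).\]
\end{lemma}
\begin{proof}
For $\theta\in\mathcal O$, both $\rho$ and $s$ are optimal at $p(s)$, by \eqref{eq:rho} and Lemma~\ref{lem:gap}(2). Apply ($*$).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $a_1<\dots<a_m$ be the posteriors of a group with $m$ levels. Let $Q\subset\bbR^T$ be the box given by
\[p_{2j-1}=a_j\quad(2j-1\le T),\qquad a_j\le p_{2j}\le a_{j+1}\quad(2j\le T).\]
It is well defined because $T\le2m-1$. Each vertex of $Q$ equals $p(s)$ for a nondecreasing signal vector $s$ of this group. The center $p^\circ$ of $Q$ is strictly increasing.

Let $r$ be an increasing expert report. Take any grid that separates its entries, say $r_t\in G_{j_t}$ with $j_1<\dots<j_T$. Since $p^\circ$ is strictly increasing, the regular step models with
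\[c_{j_t-1}<p^\circ_t<c_{j_t}\quad\text{for all }t\]
form a nonempty open set. Fix $\theta$ in this set, and put $\varphi(p)=W(r;p;\theta)-W(\rho;p;\theta)$.

At a vertex $p(s)$ of $Q$, Lemma~\ref{lem:gap}(2) and Lemma~\ref{lem:pool} give
\[W(r;p(s);\theta)\le W(s;p(s);\theta)=W(\rho;p(s);\theta).\]
So $\varphi(p^\circ)\le0$ by Lemma~\ref{lem:multi}(1). On the other hand, Lemma~\ref{lem:gap}(1) gives $\varphi\ge0$ on a neighborhood of $p^\circ$ in $\bbR^T$. By Lemma~\ref{lem:multi}(2), $\varphi$ is identically zero. Then ($*$) yields
\begin{equation}\label{eq:flat}
W(r;p;\theta)=W(\rho;p;\theta)\quad\text{for all }p\text{ and all step models }\theta\text{ on the grid.}
\end{equation}

For part 1, let $r$ and $r'$ be increasing expert reports. On every grid that separates the set of all their entries, \eqref{eq:flat} holds for both. Lemma~\ref{lem:transfer} gives $W(r;p;e)=W(r';p;e)$ for all $p$.

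For part 2, renumber the tasks so that $r$ is increasing. Then $s$ is nondecreasing. By \eqref{eq:flat} and Lemma~\ref{lem:pool}, $W(r;p(s);\theta)=W(s;p(s);\theta)$ on every grid that separates the entries of $r$. Lemma~\ref{lem:transfer} gives the same equality in $e$, where $s$ is a best response. \qed

\subsection{Proof of Theorem~\ref{thm:variant}}

Let $r$ be a variant of $s$. Renumber the tasks so that $r$ is nondecreasing. By (i), so is $s$. Let $I$ be the set of tasks whose value occurs only once in $r$, and let
\[\mathcal A=\{p\in\bbR^T:\ p_t=p(r_t)\text{ for all }t\notin I\}.\]
By (ii), $p(s)\in\mathcal A$.

Take any grid and any $\theta\in\mathcal O$. For $t\in I$, the entry $p(r_t)$ differs from all other entries of $p(r)$. So the points of $\mathcal A$ near $p(r)$ are nondecreasing, and they lie in $(c_0,c_1)^T$. By \eqref{eq:rho}, the function $W(\rho;\cdot\,;\theta)-W(r;\cdot\,;\theta)$ is nonnegative at these points. By Lemma~\ref{lem:pool}, it is zero at $p(r)$. Lemma~\ref{lem:multi}(2), applied to the coordinates in $I$, shows that it vanishes on $\mathcal A$. Using Lemma~\ref{lem:pool} again,
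\[W(r;p(s);\theta)=W(\rho;p(s);\theta)=W(s;p(s);\theta).\]
By ($*$) and Lemma~\ref{lem:transfer}, $W(r;p(s);e)=W(s;p(s);e)$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

Fix an increasing signal vector $s$ of the second continuous group. Then $p^\circ=p(s)$ is strictly increasing. Let $r$ be an increasing expert report, and take a grid that separates its entries. As before, the regular step models with $c_{j_t-1}<p^\circ_t<c_{j_t}$ for all $t$ form a nonempty open set.

For such $\theta$, Lemma~\ref{lem:gap} shows that $W(r;\cdot\,;\theta)-W(s;\cdot\,;\theta)$ is nonnegative near $p^\circ$ and nonpositive at $p^\circ$. So it vanishes identically. By ($*$) and Lemma~\ref{lem:transfer}, $W(r;p;e)=W(s;p;e)$ for all $p$. The right side does not depend on $r$. \qed

\section{Role of the Hybrid Crowd and of the Two Panels}\label{app:easy}

The threshold comes from mixing continuous signals with another format. Without this mixture, one task per agent is enough, provided that others answer tasks that she does not see. We use the notation of Section~\ref{sec:pim}.

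\medskip\noindent{\bf Experts only.} Pay $(X-Z)\,\one[U<r]$. The mean is $\int_0^r(g^0(s)-g^0(v))f^0(v)\dd v$, which is uniquely maximized at $r=s$. This is the random-price rule of \citet{becker1964}, with a peer's report on another task as the price. \citet{baillon2021} use related comparisons between tasks.

\medskip\noindent{\bf Non-experts only.} Take $X$ and $Z$ from one fixed group, and define $g^l$ with respect to that group. Reserve two unseen tasks for each format $h$ and each level $k\in[m_h]$. Pay zero unless, on every reserved task, a designated agent of format $h$ reports the level $k$ for which it is reserved. Otherwise pay $X(Z+Z')-ZZ'$, where $Z$ and $Z'$ are reports by a further agent on the two tasks reserved for the agent's own report $r$. For a report in format $h$ and $q=g^l(s)$, the mean is $c\,(q^2-(q-g^h(r))^2)$, where $c>0$ does not depend on the report. So the best responses are the reports with the true posterior.

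\medskip\noindent{\bf Some unseen task is necessary.} If an agent is assigned all tasks, then \eqref{eq:W} does not depend on $P$. Take an expert with signals $s$. After a small change of $P$, a different signal vector $s'$ has the posteriors that $s$ had before. A detail-free truthful mechanism must make both $s$ and $s'$ optimal at these posteriors, so her best response is not unique. This is why PIM uses two panels.

\end{document}
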